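# Round Timings Enable a Tight ½ ln² d Approximation for Federated Pruning with Many Submodular Clients

Claude

*Autonomous unpublished manuscript*

**Abstract**—PruneFL chooses which parameters to keep in federated learning by maximizing their total importance divided by the time of one round. Its authors solve this problem exactly for a linear round time and obtain only a local optimum otherwise. We determine how far this guarantee can be improved when a round waits for the slowest of $N$ clients, each with a monotone submodular time, and times are available through queries. For $d$ prunable parameters, we show that: (i) polynomially many queries to the round time give a randomized $(\frac12+o(1))\ln^2 d$ approximation for every $N$; (ii) this factor is optimal, including the constant $\frac12$, when $N/\ln^2d\to\infty$, while the optimal factor is $(1+o(1))N$ when $N=o(\ln^2 d)$; (iii) if each query reports every client's time, the optimal factor is $(1+o(1))N(1-d^{-1/N})$ for every $N$. The lower bounds are unconditional and allow randomization and unlimited computation.

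## I. Introduction

Federated learning (FL) trains a model on data that stay at the clients [1]. Because clients are often slow devices, it pays to train a pruned model. Jiang et al. [2] proposed PruneFL, in which the server periodically *reconfigures* the model. It selects the set of parameters, or *mask*, that maximizes an additive estimate of the loss reduction divided by the duration of a round.

When the duration is linear in the mask, sorting finds the best mask [2, Theorem 1]. For a general monotone duration, Jiang et al. give a greedy rule whose output cannot be improved by adding one parameter, and they point out that this guarantee is weaker [2, Appendix A].

Two features of FL systems make the duration non-linear. First, a client may switch between storage formats, or between sparse and dense arithmetic, as the implementation in [2] does. Taking the cheapest of several affine costs makes the cost of a layer concave in its size, and hence submodular. Second, a synchronous round ends when its slowest client, the *straggler*, finishes. The straggler can change with the mask, and a maximum of submodular functions need not be submodular. This leads us to ask: *how close to the best mask can a server get by timing masks of its choice?*

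We answer this question for monotone submodular client times and polynomially many exact timing queries.

**A polylogarithmic guarantee.** A randomized algorithm that sees only round times comes within a factor $\frac12\ln^2d+O(\ln d)$ of the best mask, for any number of clients. The greedy rule of [2] can lose a factor arbitrarily close to $d-1$, even with linear clients.

**A matching lower bound.** When the number of clients $N$ grows faster than $\ln^2 d$, no algorithm improves the constant $\frac12$. When it grows more slowly than $\ln^2d$, the optimal factor is $(1+o(1))N$.

**The value of per-client timings.** If the server sees each client's time, the optimal factor is $(1+o(1))N(1-d^{-1/N})$. With many clients, this information therefore lowers the factor from $\frac12\ln^2d$ to $\ln d$.

## II. Related Work

**Ratios of set functions.** An additive function divided by one monotone submodular function can be maximized exactly through submodular minimization; see [3], [4]. Greedy methods for more general ratios are analyzed in [3], [5], [6]. For non-additive denominators, their guarantees depend on parameters such as curvature or the submodularity ratio.

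With per-client timings, two bounds follow from standard ideas. Replacing the maximum by the sum gives a factor $N$. Threshold rounding of a convex relaxation gives $O(\log d)$, much as in the comparison of the Hall ratio with the fractional chromatic number [7], [8]. Both arguments need more information than the round time.

**Value queries.** Up to a fixed overhead, maxima of monotone submodular functions are the XOS, or fractionally subadditive, functions [9], [10]. Value queries are often weak for this class. Polynomially many of them cannot approximate XOS welfare within $d^{1/2-\varepsilon}$ [11]. Approximating even a submodular function on all sets loses nearly $\sqrt d$ [12], [13], so learning the round time first would not give our bound.

**Ideas that we use.** Lemma 2 is a known property of XOS functions; see, e.g., [14]. Our subsampling prices combine truncated Shapley values [15]. We also use greedy vectors and the Lovász extension [16], and projected online gradient ascent [17]. The last term of our hard function (5) is the hiding function of Svitkina and Fleischer [13] and Goemans et al. [12]. Blocks on geometrically spaced scales also appear in constructions for the Hall ratio [8].

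**Novelty of this work.** We know of no earlier polylogarithmic guarantee for an additive function divided by an XOS function given only by value queries. Our lower bound adds a staircase of clients, in which each client's informative values are covered by a slower client. This produces a second logarithm that multiplies the first, and the leading constant matches our algorithm. For per-client timings, our contribution is the sharp formula and its lower bound.

**Roadmap.** Section III defines the problem. Section IV gives the algorithm, Section V gives the lower bounds, and Section VI concludes. The appendix treats subadditive times and contains the proofs.

## III. Preliminaries

**Reconfiguration.** Let $[d]=\{1,\dots,d\}$, with $d\ge2$, index the prunable parameters. Parameter $j$ has a known importance $w_j\ge0$, which in [2] is a squared gradient component. The parameters that may not be pruned have total importance $w_0\ge0$. Let $T(A)$ be the round time when these and $A\subseteq[d]$ are kept. The problem of [2] is

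$$\Gamma^*:=\max_{A\subseteq[d]}\Gamma(A),\qquad \Gamma(A):=\frac{\Delta(A)}{T(A)},\qquad \Delta(A):=w_0+\sum_{j\in A}w_j. \tag{1}$$

**Assumption 1.**

- (a) *Stragglers:* $T(A)=\max_{n\in[N]}T_n(A)$.
- (b) *Submodular clients:* each $T_n$ is non-negative and monotone, and $T_n(A\cup\{j\})-T_n(A)\ge T_n(A'\cup\{j\})-T_n(A')$ whenever $A\subseteq A'$ and $j\notin A'$.
- (c) *Overhead:* $T(\emptyset)>0$.

Part (b) covers linear times. It also covers sums over layers of non-negative, non-decreasing concave functions of the layer size.

**Queries.** A *round query* at $A$ returns $T(A)$. A *client query* returns $(T_1(A),\dots,T_N(A))$. Queries are exact and may be adaptive. An algorithm has *factor* $\rho$ if its output $\hat A$ satisfies $\mathbb E\,\Gamma(\hat A)\ge\Gamma^*/\rho$ on every instance.

**Notation.** For $s>0$, let

$$\psi(s):=s\,(1-d^{-1/s}).$$

This function increases to $\ln d$ as $s\to\infty$. It is $(1-o(1))s$ when $s=o(\ln d)$, and $(1-o(1))\ln d$ when $s/\ln d\to\infty$.

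## IV. Reconfiguration with Stragglers

### A. Local Optimality Is Not Enough

The greedy rule of [2] repeatedly adds the parameter with the largest importance per marginal time. It stops when that quantity is below the current value of $\Gamma$.

Take $d-1$ linear clients with a common overhead $c$, where $0<c<\varepsilon$, and let $w_0=0$. Each parameter $j<d$ has importance $1$, costs $1$ on client $j$, and costs nothing elsewhere. Parameter $d$ has importance $1+\varepsilon$ and costs $1$ on every client.

The rule selects parameter $d$ and then stops, because every other parameter has marginal ratio $1<(1+\varepsilon)/(1+c)$. The mask $[d-1]$ is better by the factor $(d-1)/(1+\varepsilon)$.

### B. Price-based Reconfiguration

Our algorithm keeps a fractional mask $x\in[0,1]^U$ on a subset $U\subseteq[d]$. Its *level sets* are

$$M_\theta:=\{j\in U:x_j\ge\theta\},\qquad 0<\theta\le1.$$

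There are at most $d+1$ distinct level sets. The algorithm times them, assigns each parameter a price in units of time, and moves $x$ toward parameters whose importance justifies their price.

> **Algorithm 1: Price-based reconfiguration**
>
> **Input:** importances, an accuracy $\varepsilon\in(0,1)$, and a price rule.
>
> 1. Set $\Lambda=2+\ln^2d$ and $K=\lceil(d^2\Lambda/\varepsilon)^2\rceil$. Query $\emptyset$ and all singletons.
> 2. For each $j'\in[d]$, let $U=\{j:T(\{j\})\le T(\{j'\})\}$. If $\Delta(U)>0$, set $G=\Lambda\Delta(U)$ and $x=0$, and repeat the following $K$ times:
>    - Query all level sets of $x$.
>    - Let $\lambda$ be the largest value of $\Gamma$ on the masks queried so far.
>    - Compute prices $z\in\mathbb R^U$ at $x$, using fresh randomness.
>    - For each $j\in U$, replace $x_j$ by $x_j+(w_j-\lambda z_j)/(G\sqrt K)$, clipped to $[0,1]$.
> 3. Return the best mask queried.

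We use three price rules.

**Subsampling prices.** Let $D_j(R):=T(R)-T(R\setminus\{j\})$ be the time saved by deleting $j$ from $R$. Draw a uniformly random ordering of $[d]$, let $\Pi_m$ be the set of its first $m$ elements, and put $R_{i,m}:=M_{i/d}\cap\Pi_m$. The prices are

$$z_j=\sum_{\substack{1\le i,m\le d\\ im>d}}\frac{D_j(R_{i,m})}{im}. \tag{2}$$

Deletion savings never overcharge a set, but they can all vanish on a large mask whose cost has saturated. Subsampling finds the scale at which that cost is incurred. In the coordinates $(\ln i,\ln m)$, the sum (2) ranges over a triangle of area $\frac12\ln^2d$, which explains our leading constant.

**Chain prices.** Order $U$ as $j_1,j_2,\dots$ by non-increasing $x_j$. For a set function $f$, define

$$y^f_{j_t}:=f(\{j_1,\dots,j_t\})-f(\{j_1,\dots,j_{t-1}\}).$$

The prices are $z=y^T$.

**Client prices.** Assign each $\theta\in(1/d,1]$ to the first client that attains $T(M_\theta)$. Let $I_n$ be the set assigned to client $n$. It is a finite union of intervals. With $|\cdot|$ denoting length, the prices are

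$$z=\sum_n c_n\,y^{T_n},\qquad c_n:=\max_{0<a\le1}\frac{|I_n\cap(0,a]|}{a}. \tag{3}$$

For non-empty $I_n$, the maximum is attained at a right endpoint of one of its intervals.

**Theorem 1.** *Under Assumption 1, Algorithm 1 makes $\mathrm{poly}(d,1/\varepsilon)$ queries and has factor $\rho/(1-\varepsilon)$, where*

- *(a) $\rho=\frac12\ln^2d+\ln d+4$ with subsampling prices and round queries;*
- *(b) $\rho=N$ with chain prices and round queries;*
- *(c) $\rho=1+\psi(N)$ with client prices and client queries.*

### C. Complexity Analysis

There are at most $dK$ iterations. Each makes $O(d^3)$ queries in case (a), and $O(d)$ queries in cases (b) and (c). The number of arithmetic operations is polynomial in $d$ and $1/\varepsilon$, and also in $N$ in case (c). Cases (a) and (b) do not require knowledge of $N$. Cases (b) and (c) are deterministic.

## V. Lower Bounds

### A. Results

**Theorem 2.** *Fix $\delta\in(0,1/4)$. Suppose that a randomized algorithm makes at most $\exp(d^{\delta/2})$ queries and has factor $\rho$ on all instances satisfying Assumption 1 with $d$ parameters and $N$ clients.*

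- *(a) With round queries, $\rho\ge\big((1-4\delta)^2-o(1)\big)\cdot\frac12\psi(\sqrt{2N})^2$.*
- *(b) With client queries, $\rho\ge\big(1-4\delta-o(1)\big)\cdot\psi(N)$.*

*The $o(1)$ terms vanish as $d\to\infty$, uniformly in $N$.*

**Corollary 1.** *Under Assumption 1, the best factor attainable with polynomially many queries is as follows, up to multiplication by $1+o(1)$ as $d\to\infty$.*

| Queries | Number of clients | Optimal factor |
|---|---|---|
| Round | $N=o(\ln^2d)$ | $N$ |
| Round | $N/\ln^2d\to\infty$, or $N$ unrestricted | $\frac12\ln^2d$ |
| Client | every $N$ | $N(1-d^{-1/N})$ |

*For round queries and arbitrary $N$, the upper and lower bounds differ by a factor of at most $(1-1/e)^{-2}+o(1)$, where $(1-1/e)^{-2}<2.51$.*

### B. The Hard Instances

We describe the instances for $N\le\lceil\ln^3d\rceil$ and large $d$. The proof reduces larger $N$ to this case.

**Clients.** Clients are indexed by pairs $(i,r)$ of non-negative integers.

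- For part (a), take $N$ pairs with the smallest values of $i+r$, and set $s=\sqrt{2N}$.
- For part (b), take the pairs $(i,0)$ with $0\le i<N$, and set $s=N$.

In both cases, $i+r<s$ for every client. To see this in part (a), let $J$ be the largest sum used. All $J(J+1)/2$ pairs of smaller sum are used, so $J(J+1)/2<N$.

The clients can be listed as $(i,r)$ with $0\le i<L$ and $0\le r\le r_i$, where $\sum_i(r_i+1)=N$.

**Scales.** Set

$$q=d^\delta,\qquad \eta=(\ln d)^{-3},\qquad B=d^{(1-4\delta)/s},\qquad \gamma=1-\frac{1+\eta}{B},\qquad b=\lfloor d/L\rfloor.$$

For each $i$, and for $r\ge-1$, set

$$h_i=1+\gamma r_i,\qquad W_i=qB^i,\qquad \alpha_i=\frac{h_i}{W_i},\qquad \beta_i=(1+\eta)\alpha_i,\qquad a_{i,r}=\frac{qB^r}{\alpha_i}. \tag{4}$$

**Importances.** Take disjoint blocks $V_0,\dots,V_{L-1}\subseteq[d]$ of size $b$. Each parameter of $V_i$ has importance $W_i/b$. All other importances, including $w_0$, are zero.

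**Times.** A hidden mask $S$ contains each parameter of $V_i$ independently with probability $\alpha_i$. For a mask $A$, put $u_i=|(A\cap V_i)\setminus S|$ and $v_i=|A\cap V_i\cap S|$. Client $(i,r)$ has time

$$T^S_{i,r}(A)=\eta+\frac1{\alpha_i}\left[r\gamma\min\Big\{1,\frac{u_i}{a_{i,r-1}}\Big\}+\min\Big\{1,\frac{u_i+\min\{v_i,\beta_ia_{i,r}\}}{a_{i,r}}\Big\}\right]. \tag{5}$$

Sums and truncations from above preserve monotone submodularity, so Assumption 1 holds. We write $T^S$ and $\Gamma^S$ for the resulting round time and objective.

Every client processes $S$ in time at most $1+2\eta$. The first term in brackets can reveal $S$ until it saturates. On typical masks, however, client $(i,r-1)$ is at least as slow throughout that range, so a round query does not see this information.

*Remark.* A non-negative monotone submodular function is a maximum of affine functions with non-negative coefficients, given by its greedy vectors [16]. For unrestricted $N$, the threshold $\frac12\ln^2d$ therefore holds even with linear clients. This representation may need exponentially many of them.

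## VI. Conclusion

For stragglers with submodular times, the local guarantee of PruneFL can be replaced by a global factor of $(\frac12+o(1))\ln^2d$ using polynomially many round timings. With many clients, no such algorithm does better, and per-client timings lower the threshold to $\ln d$.

These are worst-case results for the reconfiguration objective (1), not for end-to-end training time. The query count of Algorithm 1 is polynomial but too large for direct deployment. We have not determined the leading constant for round queries when $N=\Theta(\ln^2d)$, and our lower bound does not cover polynomially many linear clients.

## Appendix

### A. Extension to Subadditive $T$

Jiang et al. allow any monotone positive $T$. A polylogarithmic guarantee is impossible in that generality, even if $T$ is *subadditive*, meaning that $T(A\cup A')\le T(A)+T(A')$.

**Theorem 3.** *Suppose that an algorithm makes polynomially many round queries and has factor $\rho$ for all positive, monotone, subadditive $T$. Then $\rho\ge(1-o(1))\sqrt d/(8\ln d)$.*

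### B. Proofs

#### 1) Proof of Theorem 1

Let $A^*$ be an optimal mask and let $\tau=T(A^*)$. If $A^*=\emptyset$ or $\Gamma^*=0$, Step 1 already finds an optimum. Otherwise, Step 2 considers the set

$$U=\{j:T(\{j\})\le\tau\},$$

which contains $A^*$ by monotonicity. We analyze the iterations for this $U$. Let $x^*\in\{0,1\}^U$ be the indicator of $A^*$, and write $\Delta(x)=w_0+\sum_{j\in U}w_jx_j$.

For $j\in U$, submodularity bounds every marginal of $T_n$ in coordinate $j$ by $T_n(\{j\})\le\tau$. A marginal of a maximum is at most the largest of the marginals, so the same bound holds for $T$. Since $\emptyset$ and the singletons of $U$ have time at most $\tau$,

$$T(R)\le\tau\max\{1,|R|\}\qquad\text{for all }R\subseteq U. \tag{6}$$

In each iteration, $\lambda\le\Gamma^*$, and $\lambda$ is at least the ratio of every singleton and every current level set. Therefore

$$\Delta(M_\theta)\le\lambda T(M_\theta),\qquad \Delta(U)\le\sum_{j\in U}\Delta(\{j\})\le d\lambda\tau\le d\,\Delta(A^*). \tag{7}$$

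**Lemma 1.** *Suppose that in every iteration $0\le z_j\le\Lambda\tau$ for all $j\in U$ and, conditionally on the past,*

$$\lambda\,\mathbb E\langle z,x^*-x\rangle\le\lambda\rho\tau-\Delta(x). \tag{8}$$

*Then $\mathbb E\,\Gamma(\hat A)\ge(1-\varepsilon)\Gamma^*/\rho$.*

*Proof.* Index the iterations by $k$, and let $g^k_j=w_j-\lambda_kz^k_j$. Both $w_j$ and $\lambda_kz_j^k$ lie in $[0,G]$, because $\lambda_k\Lambda\tau\le\Lambda\Delta(A^*)\le G$. Hence $\|g^k\|^2\le dG^2$.

Clipping does not increase the distance to $x^*$, so

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\frac{2}{G\sqrt K}\langle g^k,x^*-x^k\rangle+\frac dK.$$

We sum over $k$ and use $\|x^1-x^*\|^2\le d$ and (7). This gives

$$\frac1K\sum_{k=1}^K\langle g^k,x^*-x^k\rangle\le\frac{dG}{\sqrt K}\le\frac{d^2\Lambda\,\Delta(A^*)}{\sqrt K}\le\varepsilon\Delta(A^*).$$

Both $x^k$ and $\lambda_k$ are fixed before $z^k$ is drawn. By (8), the conditional expectation of the $k$th summand is at least

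$$\Delta(A^*)-\Delta(x^k)-\big(\lambda_k\rho\tau-\Delta(x^k)\big)=\Delta(A^*)-\lambda_k\rho\tau.$$

Since $\lambda_k\le\Gamma(\hat A)$, we get $\Delta(A^*)-\rho\tau\,\mathbb E\,\Gamma(\hat A)\le\varepsilon\Delta(A^*)$. The claim follows from $\Delta(A^*)=\Gamma^*\tau$. ∎

**Lemma 2.** *For all masks $A$ and $R$, we have $\sum_{j\in A}D_j(R)\le T(A)$.*

*Proof.* Choose $n$ with $T_n(R)=T(R)$, and list $A\cap R$ as $j_1,\dots,j_p$. By $T\ge T_n$ and submodularity,

$$D_{j_t}(R)\le T_n(R)-T_n(R\setminus\{j_t\})\le T_n(\{j_1,\dots,j_t\})-T_n(\{j_1,\dots,j_{t-1}\}).$$

The sum telescopes to at most $T_n(A\cap R)\le T(A)$. Finally, $D_j(R)=0$ for $j\notin R$. ∎

It remains to check the hypotheses of Lemma 1 for each price rule.

*Proof of Theorem 1(a).* Let $Z=\sum_{i,m\le d,\ im>d}1/(im)$. For fixed $i$, the index $m$ starts at $m_0=\lfloor d/i\rfloor+1>d/i$. If $m_0\le d$, then

$$\sum_{m=m_0}^d\frac1m\le\frac1{m_0}+\ln\frac d{m_0}\le\frac id+\ln i.$$

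The final bound also holds when the sum is empty. The function $(\ln t)/t$ is unimodal with maximum $1/e$, so

$$Z\le1+\sum_{i=1}^d\frac{\ln i}i\le1+\frac1e+\int_1^d\frac{\ln t}t\,dt\le\frac12\ln^2d+2.$$

Thus $0\le z_j\le Z\tau\le\Lambda\tau$. Lemma 2 gives

$$\langle z,x^*\rangle\le Z\tau. \tag{9}$$

Given the set $\Pi_m$, the $m$th element of the ordering is uniform in $\Pi_m$. Therefore

$$\mathbb E\big[T(R_{i,m})-T(R_{i,m-1})\big]=\frac1m\,\mathbb E\sum_jD_j(R_{i,m}).$$

Moreover, $x_j\ge i/d$ whenever $D_j(R_{i,m})>0$, and $R_{i,d}=M_{i/d}$. Telescoping over $m$ and applying (6), we obtain

$$\begin{aligned}
\mathbb E\langle z,x\rangle&\ge\frac1d\sum_{i=1}^d\Big(T(M_{i/d})-\mathbb E\,T(R_{i,\lfloor d/i\rfloor})\Big)\\
&\ge\frac1d\sum_{i=1}^d\Big(T(M_{i/d})-\frac{\tau d}i\Big)\ \ge\ \frac1d\sum_{i=1}^dT(M_{i/d})-\tau(1+\ln d).
\end{aligned}$$

By (7),

$$\frac\lambda d\sum_{i=1}^dT(M_{i/d})\ge w_0+\sum_{j\in U}w_j\frac{\lfloor dx_j\rfloor}d\ge\Delta(x)-\frac{\Delta(U)}d\ge\Delta(x)-\lambda\tau.$$

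Hence $\lambda\,\mathbb E\langle z,x\rangle\ge\Delta(x)-\lambda\tau(2+\ln d)$. Together with (9) and the bound on $Z$, this proves (8) with $\rho=\frac12\ln^2d+\ln d+4$. ∎

The other two parts use two facts about $y^f$. Every level set is a prefix of the order, so $f(M_\theta)=f(\emptyset)+\sum_{j\in M_\theta}y_j^f$. Integrating gives

$$f(\emptyset)+\langle y^f,x\rangle=\int_0^1f(M_\theta)\,d\theta. \tag{10}$$

If $f$ is submodular and $j\in A^*$, then $y_j^f$ is at most the marginal of $j$ with respect to the earlier elements of $A^*$. Telescoping gives

$$f(\emptyset)+\langle y^f,x^*\rangle\le f(A^*). \tag{11}$$

*Proof of Theorem 1(b).* We have $0\le z_j\le\tau$. Also $z_j\le\max_ny_j^{T_n}\le\sum_ny_j^{T_n}$ and $T(\emptyset)\le\sum_nT_n(\emptyset)$. Applying (11) to each client gives

$$T(\emptyset)+\langle z,x^*\rangle\le N\tau.$$

By (10) and (7),

$$\lambda\big(T(\emptyset)+\langle z,x\rangle\big)\ge\int_0^1\Delta(M_\theta)\,d\theta=\Delta(x).$$

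These two inequalities give (8) with $\rho=N$. ∎

*Proof of Theorem 1(c).* Put $\ell_n=\int_{I_n}d\theta/\theta$, so that $\sum_n\ell_n=\ln d$. Let $a$ attain the maximum in (3). Among subsets of $(0,a]$ of length $c_na$, the rightmost interval minimizes the integral of $1/\theta$. Hence $\ell_n\ge-\ln(1-c_n)$. By concavity,

$$\sum_nc_n\le\sum_n(1-e^{-\ell_n})\le N(1-d^{-1/N})=\psi(N).$$

In particular, $0\le z_j\le\psi(N)\tau\le\Lambda\tau$. Set $z_0=\sum_nc_nT_n(\emptyset)$. By (11),

$$z_0+\langle z,x^*\rangle\le\psi(N)\tau.$$

Every non-negative, non-increasing function $\phi$ on $(0,1]$ satisfies $\int_{I_n}\phi\le c_n\int_0^1\phi$. Indeed, this holds for indicators of initial intervals by the definition of $c_n$, and the general case follows by integrating over superlevel sets. Taking $\phi(\theta)=T_n(M_\theta)$ and using (10) and (7), we get

$$\lambda\big(z_0+\langle z,x\rangle\big)\ge\lambda\int_{1/d}^1T(M_\theta)\,d\theta\ge\Delta(x)-\frac{\Delta(U)}d\ge\Delta(x)-\lambda\tau.$$

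This proves (8) with $\rho=1+\psi(N)$. ∎

#### 2) Proof of Theorem 2

Let $N_0=\lceil\ln^3d\rceil$. Both $\psi(N_0)$ and $\psi(\sqrt{2N_0})$ equal $(1-o(1))\ln d$, and $\psi\le\ln d$ everywhere. Since clients can be duplicated, it suffices to treat $N\le N_0$. All estimates below are uniform over this range, and $d$ is sufficiently large.

We have $B-1\ge\ln B=\Omega((\ln d)^{-2})$. Therefore $0<\gamma<1$, and

$$\gamma=\Big(1-\frac1B\Big)\Big(1-\frac\eta{B-1}\Big)=(1-o(1))\Big(1-\frac1B\Big). \tag{12}$$

Next, $1\le h_i\le N$, so $\alpha_i\le N/q=o(\eta)$. Also $b\ge d/q$, and $B^{i+r}\le d/q^4$ for every client $(i,r)$. It follows that

$$(1-\beta_i)(1+\eta)\ge1,\qquad a_{i,r_i}=\frac{q^2B^{i+r_i}}{h_i}\le\frac bq,\qquad W_i\le d. \tag{13}$$

We compare $T^S$ with the reference instance $T^\emptyset$, obtained by setting $S=\emptyset$ in (5). With $m_i=|A\cap V_i|$, its clients have times $T^\emptyset_{i,r}(A)=\eta+f_{i,r}(m_i)/\alpha_i$, where

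$$f_{i,r}(m)=r\gamma\min\{1,m/a_{i,r-1}\}+\min\{1,m/a_{i,r}\}.$$

Each $f_{i,r}$ is concave and vanishes at $0$. Also, $T^S_{i,r}\le T^\emptyset_{i,r}$ on every mask.

**Lemma 3.** *Every mask $A$ satisfies $\Gamma^\emptyset(A)\le(1-1/B)^{-1}+N/q$.*

*Proof.* The function $f_{i,r_i}$ equals $h_i$ from $a_{i,r_i}$ onward. By concavity,

$$T^\emptyset(A)\ge W_i\min\{1,m_i/a_{i,r_i}\}\qquad\text{for every }i.$$

A block with $m_i\ge a_{i,r_i}$ therefore has $W_i\le T^\emptyset(A)$. The $W_i$ form a geometric sequence, so these blocks together contribute at most $T^\emptyset(A)/(1-1/B)$ to $\Delta(A)$.

Any other block contributes $W_im_i/b\le T^\emptyset(A)\,a_{i,r_i}/b\le T^\emptyset(A)/q$, by (13). There are at most $N$ blocks. ∎

Call a mask $A$ *typical* for $S$ if $v_i\le\beta_i\max\{m_i,a_{i,0}\}$ for every $i$. For fixed $A$, the variable $v_i$ is binomial. Its mean is at most $\mu_i:=\alpha_i\max\{m_i,a_{i,0}\}$, and $\mu_i\ge q$. The Chernoff bound gives $\Pr[v_i>(1+\eta)\mu_i]\le e^{-\eta^2\mu_i/3}$. Hence

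$$\Pr_S[A\text{ is not typical}]\le Ne^{-\eta^2q/3}. \tag{14}$$

**Lemma 4.** *If $A$ is typical, then $T^S_{i,0}(A)=T^\emptyset_{i,0}(A)$ for every $i$, and $T^S(A)=T^\emptyset(A)$.*

*Proof.* Fix a block and drop the index $i$. Thus $m=u+v$.

*Step 1: the second term in the brackets of (5) equals $\min\{1,m/a_r\}$.* If $m\le a_r$, typicality gives $v\le\beta a_r$, so the numerator equals $m$. If $m>a_r$, typicality gives $v\le\beta m$. The numerator is then

$$\min\{m,\,u+\beta a_r\}\ge\min\{m,\,(1-\beta)m+\beta a_r\}\ge a_r,$$

so the term equals $1$. For $r=0$ the first term in the brackets is zero, which proves the first claim.

*Step 2: if $r\ge1$ and $m>(1+\eta)a_{r-1}$, then $T^S_r(A)=T^\emptyset_r(A)$.* Here $m>a_0$, so typicality and (13) give $u\ge(1-\beta)m\ge a_{r-1}$. The first term in the brackets therefore equals $r\gamma$ in both instances. Step 1 handles the second term.

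*Step 3: if $r\ge1$ and $m\le(1+\eta)a_{r-1}$, then $f_r(m)\le f_{r-1}(m)$.* For real $m\in[a_{r-1},(1+\eta)a_{r-1}]$,

$$f_r(m)\le r\gamma+\frac{1+\eta}B=(r-1)\gamma+1=f_{r-1}(m).$$

On $[0,a_{r-1}]$, the function $f_r$ is linear and $f_{r-1}$ is concave. The inequality holds at both endpoints, so it holds throughout.

Now let $r$ be the smallest index that maximizes $f_r(m)$ in this block. By Step 3, either $r=0$ or $m>(1+\eta)a_{r-1}$. By Steps 1 and 2, this client has the same time in both instances. No client is slower under $S$ than under $\emptyset$, so the two maxima over the block agree. Taking the maximum over blocks completes the proof. ∎

*Proof of Theorem 2.* Fix the algorithm's random choices and run it on $T^\emptyset$. It queries at most $Q=\exp(d^{\delta/2})$ masks and outputs one. These masks do not depend on $S$. By (14), all of them are typical except with probability

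$$p\le(Q+1)Ne^{-\eta^2q/3}=d^{-\omega(1)}.$$

Suppose that they are all typical. In part (a), Lemma 4 shows that their round times agree under $S$ and $\emptyset$. In part (b), every client has $r=0$, so all client times agree. By induction over the queries, the run on $T^S$ is the same as the run on $T^\emptyset$. Its output is typical and so obeys the bound of Lemma 3.

In every case, $\Gamma^S(\hat A)\le Nd/\eta$ by (13). Averaging over $S$ and the algorithm's choices gives

$$\mathbb E\,\Gamma^S(\hat A)\le\frac1{1-1/B}+\frac Nq+\frac{pNd}\eta=\frac{1+o(1)}{1-1/B}. \tag{15}$$

At the hidden mask $A=S$, every $u_i$ is zero. Thus (5) gives $T^S(S)\le\eta+\max_i\beta_i/\alpha_i=1+2\eta$. Moreover, $\mathbb E\,\Delta(S)=\sum_i\alpha_iW_i=\sum_ih_i$. Therefore

$$\mathbb E\max_A\Gamma^S(A)\ge\frac{\sum_ih_i}{1+2\eta}. \tag{16}$$

The algorithm has factor $\rho$ for every $S$, so (15) and (16) imply

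$$\rho\ge(1-o(1))\Big(1-\frac1B\Big)\sum_ih_i.$$

Concavity of $t\mapsto1-d^{-t/s}$ gives $1-1/B\ge(1-4\delta)(1-d^{-1/s})$.

In part (b), $\sum_ih_i=N$ and $s=N$, which gives the claim. In part (a), $\sum_ih_i\ge\gamma\sum_i(r_i+1)=\gamma N$. By (12),

$$\rho\ge(1-o(1))(1-4\delta)^2\,N\big(1-d^{-1/\sqrt{2N}}\big)^2=(1-o(1))(1-4\delta)^2\cdot\tfrac12\psi(\sqrt{2N})^2. \qquad∎$$

#### 3) Proof of Corollary 1

Take $\varepsilon=1/d$ in Theorem 1. A polynomial number of queries meets the budget of Theorem 2 for every fixed $\delta$ and all large $d$, so $\delta$ can be taken arbitrarily small.

For round queries, put $t=\ln d/\sqrt{2N}$. Up to factors $1+o(1)$, the upper bound is $N\min\{1,t^2\}$ and the lower bound is $N(1-e^{-t})^2$. Their ratio tends to $1$ as $t\to0$ or $t\to\infty$. It is largest at $t=1$, where it equals $(1-1/e)^{-2}$.

A client query also reveals the round time, so parts (b) and (c) of Theorem 1 both apply to client queries. If $N\le\sqrt{\ln d}$, then $N=(1+o(1))\psi(N)$. Otherwise $\psi(N)\ge\psi(\sqrt{\ln d})\to\infty$, so $1+\psi(N)=(1+o(1))\psi(N)$. Both cases match Theorem 2(b). ∎

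#### 4) Proof of Theorem 3

Let $w_0=0$, and let $w_j=1$ for all $j\in[d]$. Let $S$ contain each parameter independently with probability $1/2$. Put $q=\sqrt d\ln d$ and $f(A)=2|A\setminus S|$, and define

$$T^S(A)=3q+\operatorname{median}\{f(A)-q,\ |A|,\ f(A)+q\}.$$

A median of monotone functions is monotone, and $f+2q\le T^S\le f+4q$. Hence $T^S$ is positive, and

$$T^S(A\cup A')\le f(A)+f(A')+4q\le T^S(A)+T^S(A').$$

For fixed $A$, the difference $f(A)-|A|$ is a sum of at most $d$ independent random signs. By Hoeffding's inequality, $T^S(A)=3q+|A|$ except with probability $2e^{-q^2/(2d)}=d^{-\omega(1)}$.

Compare the run on $T^S$ with the run on the time function $3q+|A|$, as in the proof of Theorem 2. Except with probability $d^{-\omega(1)}$, the runs agree and the output has ratio at most $1$. The ratio never exceeds $d/(2q)$, so $\mathbb E\,\Gamma^S(\hat A)\le1+o(1)$.

On the other hand, $T^S(S)\le4q$ and $\mathbb E|S|=d/2$. The expected optimum is therefore at least $d/(8q)=\sqrt d/(8\ln d)$, which proves the theorem. ∎
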